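\documentclass[orivec,a4paper]{llncs}

\usepackage{stmaryrd}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\sol}[3]{\ensuremath{\llbracket(#1,#2)\rrbracket_{\mathsf{#3}}}}
\newcommand{\abdset}{\ensuremath{\Sigma^{\leftrightarrow}}}

\begin{document}
\mainmatter

\title{Representing inference-based semantics in Data Exchange:
a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Representing inference-based semantics}
\institute{}
\maketitle

\begin{abstract}
Onet's representation theorem asserts that the inference-based semantics of any set of source-to-target tgds and safe egds is the ABD-semantics of a set of annotated dependencies of density one. We show that the theorem is false as stated, and we give a short proof of two corrected forms. The first keeps both semantics unchanged. It allows arbitrary egds and full tgds, and requires every other tgd to have a self-join-free head, together with either a self-join-free body or a head atom containing all head variables. Neither of these two requirements can be dropped. The second form holds for all source-to-target tgds and egds, after one clause in each semantics is amended. The proof is a direct correspondence between inference strategies and annotated instances, and it needs no Gaifman partition. The lemma behind our counterexamples also gives a short proof of Onet's density dichotomies for the data complexity of solution existence and of $\mathsf{UCQ}$ evaluation.
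\end{abstract}

\section{Introduction}\label{intro}

In data exchange one is given a source database and a set of dependencies, and has to populate a target schema. The dependencies are usually source-to-target tuple-generating dependencies (\emph{tgds}) and target equality-generating dependencies (\emph{egds}). They seldom determine a single target, so a semantics has to say which target instances count as solutions.

Fagin et al.~\cite{FKMP} accept every instance that satisfies the dependencies. This works well for monotone queries, but it admits facts unrelated to the source. The closed-world semantics of Libkin~\cite{Libkin} and Hernich~\cite{Hernich}, and the later one of Calautti et al.~\cite{CGMT}, exclude such facts. Arenas, Di\'eguez and P\'erez~\cite{ADP} change the mapping language instead, and replace implications by equivalences.

Onet~\cite{Onet} pursued both approaches. His \emph{inference-based semantics} is a closed-world reading of tgds. His \emph{ABD-semantics} interprets equivalences whose target atoms carry integer annotations, called \emph{annotated bidirectional dependencies} (\emph{abds}), together with annotated egds (\emph{aegds}). The main theorem of that paper connects the two.

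\begin{quote}
\textbf{Representation claim} \cite[Theorem~1]{Onet}. For every set $\Sigma$ of tgds and safe egds there is a set $\Gamma$ of abds and aegds of density one such that $\sol{I}{\Sigma}{inf}=\sol{I}{\Gamma}{abd}$ for all source instances $I$.
\end{quote}

\noindent
Density one means that no annotated relation symbol occurs twice in the abds. The argument in~\cite{Onet} cuts each head along its Gaifman partition, annotates the pieces, and leaves the comparison of the two semantics as an exercise. We know of no other proof and of no earlier correction.

A small example shows where the difficulty lies. Suppose every registered player must have a partner, and partnership is mutual:
\begin{equation}\label{xi1}
\xi_1:\quad R(x)\rightarrow\exists z\; E(x,z),E(z,x).
\end{equation}
The inference-based semantics also reads this rule from right to left. The head is symmetric, so the partner must be registered too. For two players $a$ and $b$, both $\{E(a,a),E(b,b)\}$ and $\{E(a,b),E(b,a)\}$ are solutions, and no solution is more general than both. A mapping of density one, however, has a most general solution whenever it has a solution at all.

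\medskip
\textbf{Contributions.}
The representation claim is false, so we do not prove it as stated. We prove the following.
\begin{itemize}
\item With the original semantics, the claim holds for \emph{tame} tgds and arbitrary egds (Theorem~\ref{thm-tame}). Full tgds, tgds with one head atom and tgds without self-joins are all tame.
\item With one clause amended in each semantics, the claim holds for all tgds and egds (Theorem~\ref{thm-all}).
\item Neither of the two requirements in the definition of tameness can be dropped, and neither amendment suffices alone (Theorem~\ref{thm-false}). The counterexamples exclude every translation of density one.
\item The complexity bounds of the two density dichotomies \cite[Theorems~2 and~5]{Onet} hold as stated. We prove them without open and closed nulls, global conditions or a backward chase (Theorem~\ref{thm-dich}).
\end{itemize}

Our translation is Onet's with the Gaifman partition removed. In particular, the ideas of giving each head atom its own annotation and of copying the egds over all annotations are his. Once heads are left whole, an inference strategy can be read as an annotated instance, and the conditions on the strategy can be read off one by one. The partition step is in fact incorrect for the original semantics, even on tame tgds (Example~\ref{ex-split}).

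\medskip
\textbf{Organization.}
Section~\ref{prelim} fixes notation and Section~\ref{inf} recalls the inference-based semantics. Section~\ref{abd} recalls the ABD-semantics and states the representation theorems. Section~\ref{universal} gives the counterexamples and Section~\ref{query} the dichotomies. Complete proofs are in the appendix.

\section{Preliminaries}\label{prelim}

\textbf{Databases.}
An \emph{instance} is a finite set of facts over an infinite set of constants. We identify a conjunction of atoms with the set of its atoms. It is \emph{self-join-free} if no relation symbol occurs in it twice. A \emph{match} of a conjunction $\gamma$ in an instance $D$ is an assignment $h$ of constants to its variables with $h(\gamma)\subseteq D$. For a set $F$ of constants, an \emph{$F$-homomorphism} from $D$ to $D'$ is a map $g$ on constants that is the identity on $F$ and satisfies $g(D)\subseteq D'$.

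\medskip\noindent
\textbf{Schema mappings.}
A \emph{tgd} has the form $\alpha(\bar x,\bar y)\rightarrow\exists\bar z\,\beta(\bar x,\bar z)$. The \emph{body} $\alpha$ and the \emph{head} $\beta$ are nonempty conjunctions of source and target atoms respectively. The tuple $\bar x$ lists the variables they share, and $\bar y$ and $\bar z$ list their remaining variables. The tgd is \emph{full} if $\bar z$ is empty. For $\gamma\in\{\alpha,\beta\}$ we write
\[
\gamma[D]:=\{h(\bar x) : h \text{ is a match of $\gamma$ in } D\}.
\]
An \emph{egd} has the form $\gamma\rightarrow x=y$, where $\gamma$ is a conjunction of target atoms containing $x$ and $y$. All sets of dependencies are finite.

\medskip\noindent
\textbf{Queries.}
$\mathsf{CQ}$ and $\mathsf{UCQ}$ are the conjunctive queries and their unions. A tuple is a \emph{certain answer} to $Q$ if it belongs to $Q(J)$ for every solution $J$.

\section{Inference-based semantics}\label{inf}

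Let $\Sigma$ be a set of tgds and egds and let $I$ be a source instance. A \emph{strategy} $\kappa$ gives each tgd $\xi:\alpha\rightarrow\exists\bar z\,\beta$ of $\Sigma$ a finite set $\kappa(\xi)$ of assignments $f$ to the variables of $\xi$, each with $f(\alpha)\subseteq I$. Put $J_\xi:=\bigcup_{f\in\kappa(\xi)}f(\beta)$. A fact of $J_\xi$ is \emph{strong} for $\xi$ if it equals $f(A)$ for some $f\in\kappa(\xi)$ and some atom $A\in\beta$ without existential variables. Otherwise it is \emph{weak} for $\xi$.

\begin{definition}[{\cite[Definition~3]{Onet}}]\label{def-inf}
A target instance $J$ belongs to $\sol{I}{\Sigma}{inf}$ if some strategy $\kappa$ satisfies the following, where $\xi:\alpha\rightarrow\exists\bar z\,\beta$ ranges over the tgds of $\Sigma$:
\begin{enumerate}
\item $J=\bigcup_\xi J_\xi$;
\item every match of $\alpha$ in $I$ extends to a member of $\kappa(\xi)$;
\item if $h$ is a match of $\beta$ in $J_\xi$ and $h(\beta)$ contains a fact that is weak for $\xi$, then $h(\bar x)\in\alpha[I]$;
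\item $J$ satisfies the egds of $\Sigma$.
\end{enumerate}
\end{definition}

In~\cite{Onet}, Condition~4 also asks for the tgds, but these follow from Conditions~1 and~2. Condition~3 is printed there without a separate quantifier for $\bar y$. We read $\bar y$ existentially, since otherwise the mapping of \cite[Example~2]{Onet} would have no solution. Our counterexample $\xi_1$ has no variables $\bar y$ and does not depend on this reading.

Condition~3 allows one head atom to be matched with a fact that another head atom produced, as happens in \cite[Example~5]{Onet}. Our first amendment removes this possibility.

\begin{definition}\label{def-inf0}
The semantics $\sol{I}{\Sigma}{inf^\circ}$ is obtained by replacing Condition~3 with:
\begin{enumerate}
\item[$3^\circ$.] if $\xi$ is not full, and $h$ is an assignment such that $h(A)\in\{f(A):f\in\kappa(\xi)\}$ for every atom $A\in\beta$, then $h(\bar x)\in\alpha[I]$.
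\end{enumerate}
\end{definition}

For a full tgd, Conditions~3 and~$3^\circ$ are void, and Condition~2 forces $\kappa(\xi)$ to consist of all matches of the body. So replacing a full tgd by one tgd per head atom changes neither semantics. \emph{From now on every full tgd has one head atom.}

\section{ABD-semantics}\label{abd}

An \emph{annotated symbol} $R^i$ is a copy of a target symbol $R$, indexed by an integer $i$. An \emph{abd} is a sentence
\[
\forall\bar x\;\bigl(\exists\bar y\,\alpha(\bar x,\bar y)\leftrightarrow\exists\bar z\,\beta(\bar x,\bar z)\bigr),
\]
written $\alpha\leftrightarrow\beta$, where $\alpha$ and $\beta$ are as in a tgd except that $\beta$ uses annotated symbols. An \emph{aegd} is an egd over annotated symbols.

Let $\Gamma$ be a set of abds and aegds. Its \emph{density} is the largest number of occurrences of one annotated symbol in its abds. An aegd is \emph{safe} if no variable repeated in its body occupies a position where the head of some abd has a variable of $\bar z$.

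An \emph{annotated instance} $K$ is an instance over annotated symbols, and $K^\flat$ is the target instance obtained by erasing the annotations. In the terms of~\cite{Onet}, $K$ is the instance $K^\flat$ together with a tuple-labeling function. We call $K$ a \emph{model of $I$} if it satisfies the aegds of $\Gamma$ and
\[
\alpha[I]=\beta[K]\qquad\text{for every abd $\alpha\leftrightarrow\beta$ of $\Gamma$.}
\]
A model of $I$ is \emph{minimal} if no proper subset is a model of $I$. A fact $t\in K$ is
\begin{itemize}
\item \emph{justified} if $t\in K'\subseteq K$ for some minimal model $K'$ of some $I'\subseteq I$;
\item \emph{covered} if $t\in h(\beta)$ for some abd $\alpha\leftrightarrow\beta$ and some match $h$ of $\beta$ in $K$.
\end{itemize}

\begin{definition}\label{def-abd}
The ABD-semantics \textup{\cite[Definition~8]{Onet}} is
\[
\sol{I}{\Gamma}{abd}:=\{K^\flat : K\text{ is a model of $I$ and all its facts are justified}\}.
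\]
The amended semantics $\sol{I}{\Gamma}{abd^\circ}$ has ``covered'' in place of ``justified''.
\end{definition}

The requirement that $K$ be a model of $I$ appears in~\cite{Onet} in the explanation after the definition, and it is applied in Example~10 there. Without it the empty instance would always be a solution, and the representation claim would already fail for $R(x)\rightarrow S(x)$.

Both the aegds and the inclusions $\beta[K]\subseteq\alpha[I]$ pass to subsets of $K$. This gives an observation that we use throughout.
\begin{quote}
(M)\quad A subset $K'$ of a model of $I$ is a model of $I$ if and only if $\alpha[I]\subseteq\beta[K']$ for every abd.
\end{quote}
In particular, all facts of a minimal model are covered, since an uncovered fact could be deleted. They are also justified, with $I'=I$. Hence $K^\flat$ is a solution under both semantics of Definition~\ref{def-abd} whenever $K$ is a minimal model of~$I$.

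\subsection{Representation}

Given a set $\Sigma$ of tgds and egds, form $\abdset$ in two steps.
\begin{enumerate}
\item Give every head atom of every tgd an annotation of its own, and replace $\rightarrow$ by $\leftrightarrow$.
\item Replace every egd by all its annotated versions over the symbols introduced in the first step.
\end{enumerate}
No annotated symbol occurs twice in the abds, so $\abdset$ has density one. No new position receives an existential variable, so safe egds give safe aegds.

\begin{definition}\label{def-tame}
A tgd is \emph{tame} if it is full or satisfies both of the following:
\begin{enumerate}
\item[(T1)] its head is self-join-free;
\item[(T2)] its body is self-join-free, or some head atom contains all variables of the head.
\end{enumerate}
\end{definition}

Tameness concerns each tgd separately. Different tgds may share relation symbols freely.

\begin{theorem}\label{thm-tame}
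Let $\Sigma$ be a set of tame tgds and arbitrary egds. Then $\sol{I}{\Sigma}{inf}=\sol{I}{\abdset}{abd}$ for every source instance $I$.
\end{theorem}

For tame tgds the two amendments turn out to change nothing. Theorem~\ref{thm-tame} is therefore a consequence of the next statement.

\begin{theorem}\label{thm-all}
Let $\Sigma$ be any set of tgds and egds. Then, under the amended semantics, $\sol{I}{\Sigma}{inf^\circ}=\sol{I}{\abdset}{abd^\circ}$ for every source instance $I$.
\end{theorem}

The following example explains why heads with existential variables are left whole.

\begin{example}\label{ex-split}
Take the tame tgd $R(x,y)\rightarrow\exists z\,S(x,z),T(y)$ and the source $I=\{R(a,b),R(c,d)\}$. Condition~2 forces a weak fact $S(a,n)$ and the fact $T(d)$. Condition~3 then demands $R(a,d)$, so there is no inference-based solution. Our abd $R(x,y)\leftrightarrow S^1(x,z),T^2(y)$ has no model of $I$ either.

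The translation of~\cite{Onet} cuts the head into groups of atoms connected by existential variables. It yields $R(x,y)\leftrightarrow S^1(x,z)$ and $R(x,y)\leftrightarrow T^2(y)$, which have the solution $\{S(a,n),S(c,n),T(b),T(d)\}$. A reader who prefers this behavior can cut the tgds first and apply Theorem~\ref{thm-all} to the result.
\end{example}

\section{Universal Models}\label{universal}

At density one, the chase of Fagin et al.~\cite{FKMP} still produces a most general solution, although the dependencies are equivalences.

\begin{lemma}\label{lem-univ}
Let $\Gamma$ have density one, and let $F$ be a finite set containing the constants of $I$ and $\Gamma$. If $I$ has a model, then it has a minimal model $U$ with an $F$-homomorphism to every model of $I$. For fixed $\Gamma$, one can decide whether $I$ has a model, and if so compute $U$, in polynomial time.
\end{lemma}

We call $U$ a \emph{universal model}. Its existence limits what density one can express. Recall the tgd $\xi_1$ of~(\ref{xi1}), and let
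\begin{equation}\label{xi2}
\xi_2:\quad P(x,u),P(u,x),N(y,v),N(v,y)\rightarrow\exists z\;S(x,z),T(z,y).
\end{equation}

\begin{theorem}\label{thm-false}
For $i=1,2$, there is no set $\Gamma$ of abds and aegds of density one such that $\sol{I}{\{\xi_i\}}{inf}=\sol{I}{\Gamma}{abd}$ for all $I$. For $i=1$ this remains true with $\mathsf{abd}^\circ$ in place of $\mathsf{abd}$. For $i=2$ it remains true with $\mathsf{inf}^\circ$ in place of $\mathsf{inf}$.
\end{theorem}

Thus the representation claim fails for a single tgd and no egds. The tgd $\xi_1$ violates only (T1), and $\xi_2$ violates only (T2), so neither requirement can be dropped from Theorem~\ref{thm-tame}. The last two assertions show that Theorem~\ref{thm-all} needs both amendments.

\section{Query Answering}\label{query}

The two density dichotomies of~\cite{Onet} concern the original ABD-semantics alone, and they are unaffected by the counterexamples. Fix $\Gamma$ and a query $Q$. The problem \textsc{Sol-Existence} asks, given $I$, whether $\sol{I}{\Gamma}{abd}\neq\emptyset$. The problem \textsc{Eval} asks, given $I$ and a tuple $\bar t$ of constants of $I$, whether $\bar t$ is a certain answer to $Q$ over $\sol{I}{\Gamma}{abd}$.

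\begin{theorem}[{\cite[Theorems~2 and~5]{Onet}}]\label{thm-dich}
Fix a set $\Gamma$ of abds and aegds and a query $Q\in\mathsf{UCQ}$.
\begin{enumerate}
\item If $\Gamma$ has density one, then both problems are in $\mathsf P$.
\item At any density, \textsc{Sol-Existence} is in $\mathsf{NP}$ and \textsc{Eval} is in $\mathsf{coNP}$.
\item For some $\Gamma$ of density two with one safe aegd, and some $Q\in\mathsf{CQ}$, the problems are $\mathsf{NP}$-hard and $\mathsf{coNP}$-hard respectively.
\end{enumerate}
\end{theorem}

In~\cite{Onet} the polynomial bounds are derived from a table intended to represent all solutions exactly. Our proof needs only the single instance of Lemma~\ref{lem-univ}, and it does not use safety. By Theorem~\ref{thm-tame}, the polynomial bounds carry over to the inference-based semantics of tame tgds and egds.

\section{Conclusions}\label{conclusions}

Density one represents the inference-based semantics of tame tgds and egds, but not that of all tgds. There are two separate obstacles. A self-join in a head lets Condition~3 confuse the roles of two atoms. A self-join in a body can leave a covered fact outside every minimal model. Amending these two clauses gives a representation theorem for all tgds and egds.

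Tameness is a sufficient condition, and we have not characterized the mappings that are representable under the original definitions. We also make no claim about the results of~\cite{Onet} on solution checking, exact table representations or non-monotone queries.

\appendix

\section{Chase at Density One}\label{chase}

This section proves Lemma~\ref{lem-univ}. The procedure is the chase of~\cite{FKMP}, with each rule fired once per value of its shared variables as in~\cite{Marnette}. The only additional point is the right-to-left direction of the abds.
\begin{enumerate}
\item For each abd $\alpha\leftrightarrow\beta$ and each $\bar a\in\alpha[I]$, create the facts $\beta(\bar a,\bar n)$, where $\bar n$ consists of distinct new constants outside $F$.
\item While some aegd demands the equality of two distinct values that are not both in $F$, replace one that is outside $F$ by the other everywhere.
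\end{enumerate}
Every replacement removes a value, so the procedure takes polynomial time. Its result $V$ satisfies $\alpha[I]\subseteq\beta[V]$ for every abd.

\begin{proof}[of Lemma~\ref{lem-univ}]
Let $K$ be any model of $I$. Sending each $\bar n$ to witnesses for $\bar a\in\beta[K]$ defines an $F$-homomorphism $g$ from the result of Step~1 to $K$. Since $K$ satisfies the aegds, $g$ agrees on any two values whose equality an aegd demands. Hence $g$ remains an $F$-homomorphism throughout Step~2. For the same reason no aegd demands the equality of two distinct elements of $F$. So $V$ satisfies the aegds.

Let $h$ be a match in $V$ of the head of an abd $\alpha\leftrightarrow\beta$. Each $x\in\bar x$ occurs in an atom $A\in\beta$. By density one, all facts over the symbol of $A$ were created from $A$, so they hold a constant of $I$ at the position of $x$. Thus $h(x)\in F$, and
\[
h(\bar x)=g(h(\bar x))\in\beta[K]=\alpha[I].
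\]
Therefore $V$ is a model of $I$ whenever $I$ has one, and being a model can be tested in polynomial time. If $V$ is a model, delete facts one at a time for as long as a model remains. By (M) the result $U$ is minimal. It maps to every model of $I$ because $V$ does. \qed
\end{proof}

\section{Proofs}\label{proofs}

The proofs of the two representation theorems do not use Appendix~\ref{chase}.

\begin{proof}[of Theorem~\ref{thm-all}]
Write $\hat\beta$ for the annotated copy of a head $\beta$. With a strategy $\kappa$ associate the annotated instance
\[
K_\kappa:=\bigcup_{\xi}\ \bigcup_{f\in\kappa(\xi)}f(\hat\beta),
\]
where $\beta$ is the head of $\xi$. All its facts are covered. The conditions on $\kappa$ translate as follows.
\begin{itemize}
\item Condition~1 says that $J=K_\kappa^\flat$.
\item Condition~2 implies that $\alpha[I]\subseteq\hat\beta[K_\kappa]$ for every tgd.
\item Condition~$3^\circ$ says that $\hat\beta[K_\kappa]\subseteq\alpha[I]$ for every tgd. Indeed, each head atom has its own symbol, so $h$ is a match of $\hat\beta$ in $K_\kappa$ exactly when $h(A)\in\{f(A):f\in\kappa(\xi)\}$ for all $A\in\beta$. For a full tgd the inclusion is automatic, as its head has one atom.
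\item $K_\kappa^\flat$ satisfies the egds exactly when $K_\kappa$ satisfies the aegds, because $\abdset$ contains all annotated versions of each egd.
\end{itemize}
Hence $\sol{I}{\Sigma}{inf^\circ}\subseteq\sol{I}{\abdset}{abd^\circ}$.

Conversely, let $K$ be a model of $I$ whose facts are covered. Let $\kappa(\xi)$ consist of all $f$ with $f(\alpha)\subseteq I$ and $f(\hat\beta)\subseteq K$. Since $\alpha[I]=\hat\beta[K]$, every match of $\alpha$ in $I$ extends to a member of $\kappa(\xi)$, and so does every match of $\hat\beta$ in $K$. The first statement is Condition~2. The second gives $K=K_\kappa$, because all facts of $K$ are covered. Conditions~1, $3^\circ$ and~4 for $J=K^\flat$ now follow from the list above. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-tame}]
By Theorem~\ref{thm-all}, it suffices to show that neither amendment has any effect.

\smallskip
\emph{Conditions~3 and~$3^\circ$ agree.}
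Both are void for full tgds. If $\xi$ is not full, then by (T1) the relation symbol of a fact of $J_\xi$ determines the head atom that produced it. So the assignments in Condition~$3^\circ$ are exactly the matches of $\beta$ in $J_\xi$. Each of them uses a weak fact, namely the image of any atom with an existential variable.

\smallskip
\emph{In a model $K$ of $I$, a fact is justified if and only if it is covered.}
A justified fact is covered in a minimal model contained in $K$, and hence in $K$.

Conversely, let $h$ be a match in $K$ of the head of an abd $\alpha\leftrightarrow\hat\beta$. Choose a match $f$ of $\alpha$ in $I$ with $f(\bar x)=h(\bar x)$. If some head atom contains all head variables, put $I':=I$; this case includes the full tgds. Otherwise $\alpha$ is self-join-free by (T2), and we put $I':=f(\alpha)$.

For every abd $\alpha_1\leftrightarrow\hat\beta_1$ and every tuple of $\alpha_1[I']\subseteq\hat\beta_1[K]$, select one match of $\hat\beta_1$ in $K$ that yields this tuple. For the given abd and the tuple $h(\bar x)$, select $h$. Let $K'\subseteq K$ be the union of the images of the selected matches. We claim that $K'$ is a model of $I'$, and that every match of $\hat\beta$ in $K'$ is a selected one.
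\begin{itemize}
\item In the first case $K'$ is a model by (M). Let $A\in\hat\beta$ contain all head variables. By density one, a match of $\hat\beta$ in $K'$ sends $A$ to the same fact as some selected match of $\hat\beta$, and so equals that match.
\item In the second case $I'$ has at most one fact per symbol, so at most one match is selected per abd. By density one, $K'$ has at most one fact per symbol, and no head has any match in $K'$ other than a selected one. Thus all abds hold for $I'$ and $K'$. The aegds are inherited from $K$.
\end{itemize}
Take a minimal model of $I'$ inside $K'$. It has a match of $\hat\beta$ that yields $h(\bar x)$, and by the claim this match is $h$. So all facts of $h(\hat\beta)$ are justified. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-false}]
In each case suppose that $\Gamma$ exists. We apply Lemma~\ref{lem-univ} with $F$ the set of constants of $I$ and $\Gamma$.

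\smallskip
\emph{The tgd $\xi_1$.}
Let $I=\{R(a),R(b)\}$. Every inference-based solution is a nonempty symmetric relation whose facts are all weak. By Condition~3 it uses no constants other than $a$ and $b$. Choosing $z=x$ for both source facts, or choosing the other constant for both, gives the solutions
\[
J_1=\{E(a,a),E(b,b)\},\qquad J_2=\{E(a,b),E(b,a)\}.
\]
So $J_1=K_1^\flat$ and $J_2=K_2^\flat$ for models $K_1$ and $K_2$ of $I$. Let $U$ be a universal model. Then $U^\flat$ is a solution, so it is nonempty and uses only $a$ and $b$. The $F$-homomorphisms from $U$ to $K_1$ and $K_2$ fix these constants. Hence $U^\flat\subseteq J_1\cap J_2=\emptyset$, a contradiction. The argument applies unchanged to $\mathsf{abd}^\circ$.

\smallskip
\emph{The tgd $\xi_2$.}
The head is self-join-free, so $\mathsf{inf}$ and $\mathsf{inf}^\circ$ agree by the first part of the preceding proof. Choose distinct constants $a,a',b,b',c,d$ that do not occur in $\Gamma$. Let $X=\{a,a'\}$, $Y=\{b,b'\}$ and
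\[
I=\{P(a,a'),P(a',a),N(b,b'),N(b',b)\}.
\]
The body of $\xi_2$ yields all pairs of $X\times Y$ in $I$, and has no match in a proper subset of $I$. Call $\{S(x,n),T(n,y)\}$, with $x\in X$ and $y\in Y$, a \emph{path} with \emph{midpoint} $n$. The solutions for $I$ are the finite unions of paths that join every pair of $X\times Y$. One of them is
\[
J=\{S(a,c),S(a',c),T(c,b),T(c,b'),\ S(a,d),T(d,b)\}.
\]
For $I'\subsetneq I$ the empty instance is a solution, so it is the only minimal model of $I'$. An annotated copy of $S(a,d)$ can therefore be justified only with $I'=I$. Hence $I$ has a minimal model $K$ in which $d$ occurs and with $K^\flat\subseteq J$. We shall find a smaller model.

Let $\sigma$ exchange $a$ and $a'$, and let $\tau$ exchange $b$ and $b'$. Both preserve $I$ and $\Gamma$, so $\sigma K$ and $\tau K$ are also models of $I$. Let $U$ be a universal model. Then $U^\flat$ is a union of paths. An $F$-homomorphism to $K$ sends every midpoint to $c$ or $d$, so no midpoint lies in $F$. Let $g$ send all midpoints to $c$ and fix all other constants.

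We claim that $g(U)\subseteq K$. Take $S^i(x,n)\in U$, and choose $y\in Y$ with $T(n,y)\in U^\flat$. Put $L=K$ if $y=b'$, and $L=\tau K$ if $y=b$. Then $T(d,y)\notin L^\flat$, so an $F$-homomorphism from $U$ to $L$ must send $n$ to $c$. Thus $S^i(x,c)\in L$. Since $K$ and $\tau K$ have the same $S^i$-facts, $S^i(x,c)\in K$. The facts $T^j(n,y)$ are treated in the same way, with $\sigma$ in place of $\tau$.

As $g$ fixes $F$, we have $\alpha[I]\subseteq\beta[g(U)]$ for every abd of $\Gamma$. By (M), $g(U)$ is a model of $I$. It is contained in $K$ and omits $d$, which contradicts the minimality of $K$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-dich}]
Every model contains a minimal model, every minimal model gives a solution, and $Q$ is monotone. Hence a solution exists if and only if a model exists. Likewise, $\bar t$ is certain if and only if $\bar t\in Q(K^\flat)$ for all models $K$ of $I$. This passage to minimal instances is standard; see~\cite{Hernich,CGMT}.

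\smallskip
1. Apply Lemma~\ref{lem-univ}, with $F$ the set of constants of $I$, $\Gamma$ and $Q$. This decides existence. If there is no model, every tuple is certain. Otherwise $\bar t$ is certain if and only if $\bar t\in Q(U^\flat)$, since $F$-homomorphisms preserve this membership.

\smallskip
2. By (M), a minimal model is the union of the images of one match for each abd and each tuple of $\alpha[I]$. It therefore has polynomial size. Guess an annotated instance $K$ within this bound and check that it is a model. To show that $\bar t$ is not certain, also check that $\bar t\notin Q(K^\flat)$.

\smallskip
3. We reduce from graph 3-colorability, which is $\mathsf{NP}$-complete~\cite{GJS}. The following mapping is a variant of the two used in~\cite{Onet}, and serves for both problems:
\begin{align*}
E_0(x,y)&\leftrightarrow E^1(x,y),B^1(x,u),C^1(y,v),D^1(u,v);\\
D_0(u,v)&\leftrightarrow D^1(u,v);\\
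B^1(x,u),C^1(x,v)&\rightarrow u=v.
\end{align*}
It has density two and its aegd is safe. Let $E_0$ be the symmetric edge relation of a graph $G$ without isolated vertices, and let $D_0\subseteq\{1,2,3\}^2$.

In a model, every vertex $x$ has a $B^1$-fact and a $C^1$-fact. The aegd gives all these facts the same second component $\chi(x)$. For every edge $(x,y)$, the model contains $E^1(x,y)$, and $(\chi(x),\chi(y))\in D_0$. Conversely, any map $\chi$ that sends edges into $D_0$ yields a model: take $E^1=E_0$, $D^1=D_0$ and $B^1=C^1=\{(x,\chi(x)):x\text{ a vertex}\}$.

If $D_0$ consists of the pairs of distinct colors, a model exists exactly when $G$ is 3-colorable. If $D_0$ consists of all nine pairs, the query
\[
\exists x\,\exists y\,\exists u\;\; E(x,y),B(x,u),C(y,u),
\]
also taken from~\cite{Onet}, is certain exactly when $G$ is not 3-colorable. \qed
\end{proof}

\end{document}
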